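# The Line Search in $H_2$ Output-Feedback Synthesis from Input-Output Data: Possible Shapes and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kristović, Jokić and Lazar reduced data-driven $H_2$ output-feedback synthesis, with one Lyapunov matrix for all plants that explain the data, to linear matrix inequalities (LMIs) and a line search over a scalar $\alpha$. We ask how difficult that search can be. Let $J(\alpha)$ be the best squared $H_2$ bound that the LMIs certify. We show that a continuous function on a compact range of $\alpha>0$ is a uniform limit of such curves exactly when its quotient by $\alpha$ is nonnegative, nonincreasing and convex. We then show that the feasible values of $\alpha$ can form exponentially many intervals, and that deciding whether there is a feasible value is NP-hard. The constructions use stable plants of lag one with growing numbers of inputs and outputs, and full-order controllers that read every output. The hardness requires high accuracy: on a given range, relative accuracy $\varepsilon$ costs $O(\varepsilon^{-1/2})$ LMI problems. Under the exponential time hypothesis, an algorithm that is polynomial in the input size must pay some power of $1/\varepsilon$.

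## I. INTRODUCTION

This paper examines the computational cost of data-driven controller synthesis for the autoregressive (AR) model

$$y(t)=\bar A\chi(t)+B_{u0}u(t)+B_{w0}w(t)+B_{d0}d(t).\tag{1}$$

Here $\chi(t)$ stacks the previous $l$ samples of the output $y$, the control $u$ and the disturbance $w$. Only $B_{d0}$ is known. One trajectory of $(y,u,w)$ is recorded, during which the noise $d$ obeys a known bound. The controller cannot read $w$, and it should keep the $H_2$ norm from $w$ to an output $z$ below $\mu$ for every plant that explains the record.

For state feedback, and for AR models without disturbance dynamics, synthesis with a common Lyapunov matrix is an LMI problem [2], [3]. For (1), necessary and sufficient conditions were obtained in [1]. They are LMIs once a scalar multiplier $\alpha$ is fixed, and [1, Rem. IV.3] proposes a descent search for that scalar. The shape of the curve being searched, and the cost of the search, are not studied there.

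At fixed $\alpha$ the conditions describe a convex mixed $H_2/H_\infty$ problem [4], [5]. An additional scalar search is familiar from guaranteed cost control [6], [7]. Global search methods are available for constantly scaled $H_\infty$ control [8] and for invariant ellipsoid design [9]. On the negative side, NP-hardness is known for bilinear matrix inequalities [10] and for static output feedback [11], [12], where the number of variables responsible for nonconvexity grows. To our knowledge, no hardness result is available for full-order guaranteed cost synthesis with a single multiplier.

One parameter is known to suffice for hardness in general optimization. A parametric linear program can have exponentially many breakpoints [13], [14], and quadratic programming with one negative eigenvalue is NP-hard [15], [16]. We borrow this mechanism. It does not apply directly, because the synthesis LMIs have a fixed Lyapunov structure and their coefficients must come from one trajectory.

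Our contributions concern the $H_2$ conditions of [1].

- We characterize the line-search curves up to uniform approximation on compact intervals (Theorem IV.1). In particular, local minima can be arbitrarily numerous and arbitrarily poor.
- We prove that feasibility is NP-hard, and that the feasible multipliers can form $2^{\Omega(\tilde n)}$ intervals, where $\tilde n$ is the order of the realization (Theorem IV.3). The signal dimensions grow in these instances.
- We show that the cost of relative accuracy $\varepsilon$ on a given range is a power of $1/\varepsilon$. The lower bound is unconditional for deterministic searches that use only approximate values of the curve. For general algorithms it assumes the exponential time hypothesis.

The main device is a delay line whose control inputs can be cancelled by the uncertainty. Its optimal $H_2$ bound is the least weighted trace of an ellipsoid that contains prescribed points, and this is enough to encode a linear program.

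*Notation.* We write $|x|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$ and $(a)_+=\max\{a,0\}$. The superscripts $-$ and $+$ denote the previous and the next sample. Complexity statements refer to rational input in binary. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. PRELIMINARIES

### A. Two matrix facts

For $M_1,M_2\succ0$,

$$TM_1T^\top\prec M_2\iff T^\top M_2^{-1}T\prec M_1^{-1},\tag{2}$$

since both sides say that $\|M_2^{-1/2}TM_1^{1/2}\|<1$. Next, let $\hat z$ be a subvector of $\xi$, and let $\Omega$ be the corresponding principal submatrix of $P\succ0$. Minimizing over the other entries of $\xi$ gives

$$\min\ \xi^\top P^{-1}\xi=\hat z^\top\Omega^{-1}\hat z.\tag{3}$$

### B. Satisfiability

By a *formula* we mean a conjunction of clauses in $K$ Boolean variables, with three distinct variables per clause and at most four occurrences of each variable. Deciding satisfiability of formulas is NP-complete, by a linear-size reduction from 3SAT [18]. With the sparsification lemma [19], the exponential time hypothesis (ETH) therefore excludes time $O(2^{cK})$ for some $c>0$. Assignments are vectors $s\in\{\pm1\}^K$, where $+1$ means true.

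### C. A parametric linear program

The following construction is a sparse variant of those in [14]–[16], based on a Klee–Minty cube. Fix a formula, and put $\theta=1/5$, $\sigma=\theta^{K+2}$ and $\delta=\theta^{2K}\sigma^2$. The variable is $q=\mathrm{col}(r,\bar r)\in\mathbb R^{2K}$. With the convention $r_{K+1}=0$, the constraints are

$$\begin{gathered}\lambda_i:=r_i+\bar r_i\ge0,\qquad r_i\ge-2,\qquad\bar r_i\ge-2,\\ \pi_i:=1+\theta r_{i+1}+r_i\ge0,\qquad\bar\pi_i:=1+\theta r_{i+1}+\bar r_i\ge0,\\ \text{the three literals of each clause sum to at least }-2.\end{gathered}\tag{4}$$

Here $r_i$ stands for the $i$th variable and $\bar r_i$ for its negation. The objective is

$$F(q):=\sum_{i=1}^K\theta^{2i-2}(1+2\theta r_{i+1})+7r_1+10\sum_{i=1}^K\lambda_i.$$

For an assignment $s$, define $r^s_i=s_i(1+\theta r^s_{i+1})$ backwards from $r^s_{K+1}=0$. Put $q^s=\mathrm{col}(r^s,-r^s)$ and $\tau_s=r_1^s$.

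**Lemma II.1.**

*i) We have $|r_i^s-s_i|\le1/4$, and $|\tau_s-\tau_{s'}|>6\sigma$ for $s\ne s'$.*

*ii) If $s$ satisfies the formula, then $q^s$ satisfies (4) and $F(q^s)=\tau_s^2+7\tau_s$.*

*iii) Let $|\tau|\le3$. If $q$ satisfies (4), $r_1\ge\tau$ and $F(q)\le\tau^2+7\tau+\delta$, then $|\tau-\tau_s|\le3\sigma$ for some satisfying assignment $s$.*

*Proof.* Induction gives $|r_i^s|\le5/4$, and hence $|r_i^s-s_i|\le1/4$. If $s$ and $s'$ first differ at index $i$, then $|\tau_s-\tau_{s'}|\ge\frac32\theta^{i-1}>6\sigma$. This proves *i)*.

Since $\pi_i(\bar\pi_i-\lambda_i)=(1+\theta r_{i+1})^2-r_i^2$, a telescoping sum gives

$$F(q)-\tau^2-7\tau=\sum_i\theta^{2i-2}\pi_i\bar\pi_i+\sum_i(10-\theta^{2i-2}\pi_i)\lambda_i+(r_1-\tau)(r_1+\tau+7).\tag{5}$$

At $q^s$ we have $\lambda_i=0$, and one of $\pi_i,\bar\pi_i$ vanishes while the other is positive. A satisfied clause has sum at least $-7/4$. This proves *ii)*.

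In *iii)*, the first sum in $F$ is nonnegative, so $10\sum_i\lambda_i\le\tau^2+\delta\le10$. Hence $r_i=\lambda_i-\bar r_i\le3$ and $\pi_i\le5$. Now (5) yields

$$\sum_i\theta^{2i-2}\pi_i\bar\pi_i+5\sum_i\lambda_i+(r_1-\tau)\le\delta.$$

Thus $\min\{\pi_i,\bar\pi_i\}$, $\lambda_i$ and $r_1-\tau$ all lie in $[0,\sigma]$. Set $s_i=-1$ if $\pi_i\le\sigma$, and $s_i=1$ otherwise. Then $|r_i-s_i(1+\theta r_{i+1})|\le\sigma$, which gives $|r_i-r_i^s|\le5\sigma/4$. Consequently $|q_i-q_i^s|\le3\sigma$ for all $i$, and $|\tau-\tau_s|\le3\sigma$. A clause violated by $s$ would have sum at most $-9/4+9\sigma<-2$ at $q$, contrary to (4). ∎

## III. PROBLEM DEFINITION

### A. The data and the consistent plants

Let $X,U,W,W_d$ have the samples of $\chi,u,w,d$ as columns, and put $\tilde n=\mathrm{rank}X$. An *instance* consists of the record, $B_{d0}$, a quadratic noise bound, and the matrices defining $z=\hat C_1\chi+Eu+D_1w$ and the controller input $y_c=\hat C\chi$. The standing assumptions of [1, Sec. III] are required.

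Express $\chi$ in a basis of $\mathrm{im}X$ and put $\phi=\mathrm{col}(\chi,u,w)$. Completing the square in [1, Lem. III.6] describes the coefficient matrices that explain the record as

$$\Sigma=\{\Theta:(\Theta-\check\Theta)\Gamma(\Theta-\check\Theta)^\top\preceq B_eB_e^\top\},\qquad\Gamma\succ0.$$

We call an instance *elementary* if

- $l=1$, and the record is an exact trajectory of a plant with finite impulse response;
- the designer is given the noise bound $W_dW_d^\top\preceq I$;
- $\mathrm{col}(X,U,W)$ has full row rank and $B_{d0}$ has full column rank;
- $y_c=\mathrm{col}(y^-,u^-)$, so only $w^-$ is hidden from the controller.

These properties imply the assumptions of [1]. For an elementary instance, $\check\Theta$ is the generating plant, $B_e=B_{d0}$ and $\Gamma=\sum_t\phi(t)\phi(t)^\top$.

### B. The synthesis conditions at a fixed multiplier

By [1, Thm. IV.2], a controller of order $\tilde n$ and a common Lyapunov matrix certify the level $\mu$ on $\Sigma$ if and only if the conditions $\mathrm{tr}Z<\mu^2$, $\Pi\succ0$, $\Delta\succ0$ of that theorem hold for some $\alpha>0$. We use them in their form before the linearizing change of variables.

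Connect the controller to the plant $y=\check\Theta\phi+B_ee$, where $e$ is a free input. With $\xi=\mathrm{col}(\chi,x_c)$, write the closed loop as

$$\xi^+=\mathcal N\,\mathrm{col}(\xi,w)+\tilde B_ee,\qquad\phi=\mathcal M\,\mathrm{col}(\xi,w),\qquad z=\tilde C\xi+D_1w.$$

The proof in [1] passes between $\Pi\succ0$ and [1, Eq. (34)] without changing $\alpha$. After Schur complements, the latter reads

$$P\succ0,\qquad\begin{pmatrix}\mathcal N&\tilde B_e\\ \mathcal M&0\end{pmatrix}\mathrm{diag}(P,I,\alpha I)\begin{pmatrix}\mathcal N&\tilde B_e\\ \mathcal M&0\end{pmatrix}^{\!\top}\prec\mathrm{diag}(P,\alpha\Gamma).\tag{6}$$

By (2), this says that $V(\xi)=\xi^\top P^{-1}\xi$ satisfies

$$V(\xi^+)-V(\xi)<|w|^2+\alpha^{-1}\big(|e|^2-|\phi|^2_{\Gamma^{-1}}\big)\quad\text{for all }(\xi,w,e)\ne0.\tag{7}$$

The inequality $\Delta\succ0$ corresponds to $Z\succ\tilde CP\tilde C^\top+D_1D_1^\top$. The *curve* of the instance is therefore

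$$J(\alpha):=\inf\ \mathrm{tr}(\tilde CP\tilde C^\top+D_1D_1^\top).$$

The infimum is over controllers and $P\succ0$ that satisfy (7), with $\inf\emptyset=\infty$. The conditions of [1] are feasible at $\alpha$ exactly when $J(\alpha)<\mu^2$.

### C. A family of test plants

We use two kinds of blocks. Each block has its own inputs and designated *terminal* outputs.

A *cell* has parameters $\nu>0$ and $a,b\ge0$, and scalar signals related by

$$y_1=w+\nu d,\qquad y_2=w^-+au_1,\qquad y_3=y_2^-+bu_2,\qquad y_4=y_3^-.$$

Its terminal output is $y_4$. We associate with it the function

$$h_{\nu,a,b}(\alpha):=\max\Big\{0,\ 1-(a^2+b^2)\alpha,\ \frac{\nu^2\alpha}{1+\nu^2\alpha}-b^2\alpha\Big\}.\tag{8}$$

A *line* is built from a finite set $\mathcal G\subset\mathbb R^k\setminus\{0\}$ that is closed under sign changes of coordinates. Distribute its elements as the columns of matrices $G_1,\dots,G_L$, so that the columns within each matrix have disjoint supports. With scalar $w$, the outputs $x_0,\dots,x_{L+1}\in\mathbb R^k$ obey

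$$x_0=\mathrm{col}(w,0,\dots,0),\qquad x_j=x_{j-1}^-+G_j(u_j+d_j)\quad(1\le j\le L),\qquad x_{L+1}=x_L^-.$$

Its terminal outputs are the entries of $x_{L+1}$. For weights $c_i>0$, put

$$f(\alpha):=\inf\Big\{\sum_{i=1}^kc_i\zeta_i:\ \zeta_i>0,\ \ \zeta_1\ge1,\ \ \alpha\sum_{i=1}^k\frac{g_i^2}{\zeta_i}\le1\ \text{ for all }g\in\mathcal G\Big\}.\tag{9}$$

A *test plant* is a direct sum of cells and at most one line, with a weight $c_i>0$ on each terminal output. Let $\hat z$ be the subvector of $\chi$ that holds the previous terminal outputs. Choose $z=\hat C_1\chi$ so that $|z|^2=\sum_ic_i\hat z_i^2$. For rational weights, $\hat C_1$ can be rational: binary expansion of $n_1n_2$ writes $n_1/n_2=n_1n_2/n_2^2$ as a short sum of rational squares.

To obtain data, fix $\rho\ge1$. Append to $w$ a vector $w'$ with one entry per output, and add $\rho^{-1}w'(t-1)$ to $y(t)$. With $d=0$, apply two unit pulses to each control channel and one pulse of height $\rho^2$ to each disturbance channel. Apply the pulses one at a time, and record until the plant is at rest after each. Denote the resulting curve by $J_\rho$, and put

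$$J_\infty:=f+\sum_{\text{cells}}c_ih_i,$$

where $f=0$ if there is no line.

**Lemma III.1.** *This experiment gives an elementary instance, with the following properties.*

*i) $J_\rho(\alpha)\ge J_\infty(\alpha)$ for all $\alpha>0$ and $\rho\ge1$.*

*ii) Fix $\alpha>0$. Give each terminal output a number $\zeta_i$ such that the constraints in (9) hold strictly on the line and $\zeta_i>h_i(\alpha)$ on each cell. Then $J_\rho(\alpha)\le\sum_ic_i\zeta_i$ for all $\rho$ above some $\rho_0$. If the blocks, $\alpha$ and $\zeta$ are rational, then $\log\rho_0$ is bounded by a fixed polynomial in their bit size.*

*In particular, $J_\rho\to J_\infty$ pointwise as $\rho\to\infty$.*

The proof is in the Appendix.

### D. The line-search problem

**Problem III.2.**

*a)* Determine which functions arise as curves, up to uniform approximation.

*b)* Given an instance and $\mu$, decide whether $J(\alpha)<\mu^2$ for some $\alpha>0$.

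*c)* Given also $\mathcal I=[\underline\alpha,\overline\alpha]$ with $0<\underline\alpha<\overline\alpha$, and $0<\varepsilon\le1/4$, distinguish $\inf_{\mathcal I}J<(1-\varepsilon)\mu^2$ from $\inf_{\mathcal I}J\ge\mu^2$.

## IV. SHAPE AND COMPLEXITY OF THE LINE SEARCH

**Theorem IV.1.** *Let $\psi$ be continuous on a compact interval $\mathcal I\subset(0,\infty)$. The following are equivalent.*

*i) $\psi$ is a uniform limit on $\mathcal I$ of curves of instances.*

*ii) $\psi(\alpha)/\alpha$ is nonnegative, nonincreasing and convex.*

*Elementary instances suffice in i).*

*Proof. Step 1: necessity.* Multiply (7) by $\alpha$ and put $P'=P/\alpha$. The result is the same inequality with multiplier $1$ and with $\alpha|w|^2$ in place of $|w|^2$. In the variables of [1], it is $\Pi\succ0$ with multiplier $1$ and supply matrix $Q=-\alpha I$. Since $Q$ enters $\Pi$ additively, this is an LMI jointly in $\alpha$ and the other variables, and it weakens as $\alpha$ grows. The condition $Z'\succ\tilde CP'\tilde C^\top$ is the LMI $\Delta\succ0$ with $D_1$ set to zero. Hence

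$$\frac{J(\alpha)}{\alpha}=\frac{\mathrm{tr}(D_1D_1^\top)}{\alpha}+\inf\ \mathrm{tr}Z',\tag{10}$$

with the infimum subject to these two LMIs. Both terms are nonnegative, nonincreasing and convex in $\alpha$, and these properties pass to limits.

*Step 2: sufficiency.* A piecewise linear interpolant of $\psi(\alpha)/\alpha$ is a nonnegative combination of $1$ and functions $(\alpha_i-\alpha)_+$. On $\mathcal I$, the constant $1$ is the uniform limit of $(\alpha_0-\alpha)_+/\alpha_0$ as $\alpha_0\to\infty$. It thus suffices to approximate finite sums $\sum_ic_i\alpha(\alpha_i-\alpha)_+$ with $c_i>0$.

For the $i$th term take a cell with $a^2=1/\min\mathcal I$ and $b^2=\nu^2/(1+\nu^2\alpha_i)$. On $\mathcal I$, (8) gives

$$\nu^{-4}h_{\nu,a,b}(\alpha)=\frac{\alpha(\alpha_i-\alpha)_+}{(1+\nu^2\alpha)(1+\nu^2\alpha_i)}.$$

With weights $c_i\nu^{-4}$ and small $\nu$, the function $J_\infty$ is uniformly close to the required sum. The monotone functions $J_\rho(\alpha)/\alpha$ converge pointwise to the continuous function $J_\infty(\alpha)/\alpha$, so they converge uniformly on $\mathcal I$. ∎

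For example, fix $\alpha_1<\alpha_2$ and replace $1/\alpha$ on $[\alpha_1,\alpha_2]$ by the larger of its tangents at the two endpoints. The resulting function is positive, nonincreasing and convex. Its product $\psi$ with $\alpha$ equals $1$ outside $(\alpha_1,\alpha_2)$, and

$$\min\psi=1-\Big(\frac{\alpha_2-\alpha_1}{\alpha_2+\alpha_1}\Big)^2.\tag{11}$$

Placing such dips on disjoint intervals produces any finite list of local minimum values in $(0,1)$.

**Corollary IV.2.** *Put $R=\varepsilon^{-1/2}\ln(\overline\alpha/\underline\alpha)$.*

*i) Problem III.2c reduces to $\lceil R\rceil$ LMI feasibility problems, in which $\alpha$ is a variable.*

*ii) Consider a deterministic method for Problem III.2c that sees the instance only through values of $J$ on $\mathcal I$, supplied within any fixed positive tolerance. In the worst case it needs at least $\lfloor R/4\rfloor$ values.*

*Proof.* For *i)* we use the standard quadratic accuracy of tangent approximation, cf. [17]. We may assume that $\mu_0^2:=\mu^2-\mathrm{tr}(D_1D_1^\top)>0$. For $\alpha_j=\underline\alpha\exp(j\sqrt\varepsilon)$, $1\le j\le\lceil R\rceil$, add to the two LMIs behind (10) the constraints $\alpha\in\mathcal I$ and

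$$\mathrm{tr}Z'<\mu_0^2\,\frac{2\alpha_j-\alpha}{\alpha_j^2}=\frac{\mu_0^2}{\alpha}\Big(1-\big(1-\alpha/\alpha_j\big)^2\Big).$$

Every solution has $J(\alpha)<\mu^2$. Conversely, each $\alpha\in\mathcal I$ has $|1-\alpha/\alpha_j|\le\sqrt\varepsilon$ for some $j$. If $J(\alpha)<(1-\varepsilon)\mu^2$, then the $j$th problem is feasible.

For *ii)*, choose $\lfloor R/4\rfloor$ disjoint open subintervals with endpoint ratio $\exp(4\sqrt\varepsilon)$. On each, the dip (11) has depth $\tanh^2(2\sqrt\varepsilon)>2\varepsilon$. By Theorem IV.1, the constant $1$ and each single-dip function are approximated by curves, within both $\varepsilon/2$ and the tolerance. For $\mu^2=1-\varepsilon/2$, the flat instance requires the opposite decision from all the others. The reply $1$ to every query is valid for the flat instance, and also for any dip whose interval has not been queried. Hence every interval must be queried. ∎

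The next result applies to algorithms that may inspect the whole instance.

**Theorem IV.3.** *From a formula with $K$ variables one can compute, in polynomial time, a rational elementary instance with $\tilde n=O(K)$ and a rational $\mu$ with the following property. The set*

$$\mathcal F=\{\alpha>0:J(\alpha)<\mu^2\}$$

*is empty if the formula is unsatisfiable. Otherwise it lies in $[1/2,2]$ and has at least as many connected components as there are satisfying assignments. Consequently, already for elementary instances:*

*i) Problem III.2b is NP-hard.*

*ii) $\mathcal F$ can have $2^{\Omega(\tilde n)}$ components.*

*iii) Under ETH there is $c>0$ such that no algorithm solves Problem III.2c on $[1/2,2]$ in time $\varepsilon^{-c}$ times a polynomial in the input size.*

*Proof.* Step 1 encodes the linear program in a line. Step 2 uses cells to subtract the parabola $\tau^2+7\tau$. Steps 3 and 4 locate $\mathcal F$, and Step 5 draws the consequences. Throughout, $\eta=\delta/(c_0K)$ for a sufficiently large absolute integer $c_0$.

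*Step 1.* Each constraint in (4) has the form $\sum_{i\ge1}\beta_iq_i\ge-\beta_0$, where all coefficients are nonnegative and at most three variables occur. Choose a rational $g\in\mathbb R^{2K}$ with

$$\frac{\beta_i}{\sum_{j\ge1}\beta_j+\eta\beta_0}\le g_i^2\le(1+\eta^2)\frac{\beta_i}{\sum_{j\ge1}\beta_j+\eta\beta_0}.\tag{12}$$

Let $\mathcal G$ consist of these vectors and all their sign changes. Each coordinate occurs in at most nine constraints, so greedy colouring distributes $\mathcal G$ over $L=O(1)$ matrices $G_j$. Write $F(q)=F(0)+\sum_ic_iq_i$, and use the coefficients $c_i\in[10,17]$ as the weights of the line. Put $C=\sum_ic_i-\eta F(0)$.

Substitute

$$\alpha=1-\eta\tau,\qquad\alpha/\zeta_i=1-\eta q_i.$$

By (12), every $\zeta$ admissible in (9) gives a $q$ that satisfies (4) and $r_1\ge\tau$. Since $1/(1-x)\ge1+x$ for $x<1$, its cost is at least $\alpha(C+\eta F(q))$.

Call $\tau\in[-3,3]$ *remote* if $|\tau-\tau_s|>3\sigma$ for every satisfying $s$. Lemma II.1 iii) gives

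$$f(\alpha)\ge C\alpha+\eta(\tau^2+7\tau+\delta)-O(\eta^2)\qquad\text{for remote }\tau.\tag{13}$$

For a satisfying $s$, put $\alpha_s=1-\eta\tau_s$ and $\zeta_i=(1+2\eta^2)\alpha_s/(1-\eta q_i^s)$. By (12) and Lemma II.1 ii), this vector satisfies the constraints in (9) strictly at $\alpha_s$, and

$$\sum_{i=1}^{2K}c_i\zeta_i=C\alpha_s+\eta(\tau_s^2+7\tau_s)+O(K\eta^2).\tag{14}$$

*Step 2.* Put

$$\alpha_\pm=(1\mp\eta)^{-2},\qquad c'=\alpha_+(C+2/\eta-7),\qquad J_*=c'+2/\eta+7.$$

Choose a rational $\mu$ with $J_*+\eta\delta/2\le\mu^2\le J_*+3\eta\delta/4$. Add three cells, all with $\nu=1$:

| $(a,b)$ | Function (8) | Weight |
|---|---|---|
| $(1,0)$ | $h_1=\max\{1-\alpha,\ \alpha/(1+\alpha)\}$ | $8/\eta$ |
| $(0,1-\eta)$ | $h_2=(1-\alpha/\alpha_+)_+$ | $c'$ |
| $(0,1+\eta)$ | $h_3=(1-\alpha/\alpha_-)_+$ | $\mu^2$ |

All three weights are positive and $O(1/\eta)$. The endpoints $\alpha_\pm$ correspond to $\tau=\mp2+O(\eta)$. These two values are remote, and every $\alpha_s$ lies between the endpoints. On $[\alpha_-,\alpha_+]$ we have $h_3=0$ and

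$$h_1=\frac{\alpha}{1+\alpha}=\frac{1+\alpha}4-\frac{\eta^2\tau^2}{4(1+\alpha)}.$$

On this interval the weighted sum of the cell functions is therefore

$$J_*-C\alpha-\eta(\tau^2+7\tau)+O(\eta^2).\tag{15}$$

*Step 3.* For large $c_0$, (13) and (15) give $J_\infty(\alpha)\ge J_*+3\eta\delta/4\ge\mu^2$ whenever $\alpha\in[\alpha_-,\alpha_+]$ and $\tau$ is remote. This includes both endpoints.

For $\alpha\ge\alpha_+$, the functions $h_2,h_3$ vanish and $f,h_1$ are nondecreasing. Thus $J_\infty(\alpha)\ge\mu^2$ there.

By (8) and (9), each of $f/\alpha$, $h_1/\alpha$ and $h_2/\alpha$ is nonincreasing. Hence, for $\alpha\le\alpha_-$,

$$J_\infty(\alpha)\ge\frac{\alpha}{\alpha_-}J_\infty(\alpha_-)+\mu^2\Big(1-\frac{\alpha}{\alpha_-}\Big)\ge\mu^2.$$

By Lemma III.1 i), for every $\rho$ the set $\mathcal F$ is covered by the intervals $|\alpha-\alpha_s|\le3\eta\sigma$ with $s$ satisfying. These intervals are pairwise disjoint by Lemma II.1 i).

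*Step 4.* For a satisfying $s$, extend the vector $\zeta$ in (14) by giving each cell the number $h_i(\alpha_s)+\eta^3$. Then (14), (15) and Lemma III.1 ii) give, for large $c_0$,

$$J_\rho(\alpha_s)\le J_*+O(K\eta^2)\le\mu^2-\eta\delta/4\qquad(\rho\ge\rho_0).\tag{16}$$

The bit sizes of the blocks, $\alpha_s$ and $\zeta$ are bounded by a polynomial in $K$, uniformly in $s$. One value $\rho=2^{\mathrm{poly}(K)}$ therefore serves all satisfying assignments, and it can be chosen without knowing any of them. The record is then computable in polynomial time. Each interval from Step 3 now meets $\mathcal F$. Since $L=O(1)$ and $|\mathcal G|=O(K)$, all dimensions of $y,u,w$ are $O(K)$, and so is $\tilde n$.

*Step 5.* Statement *i)* follows at once. For *ii)*, take the formula without clauses, which has $2^K$ satisfying assignments. For *iii)*, by (16) a solution of Problem III.2c with $\varepsilon=\eta\delta/(8\mu^2)$ decides satisfiability. Here $1/\varepsilon=2^{O(K)}$, so a sufficiently small exponent $c$ would contradict ETH. ∎

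**Remark IV.4.** The set $\Sigma$ is a nominal model with one unstructured norm-bounded block, and $\check\Theta,B_e,\Gamma$ are computable in polynomial time for elementary instances. The hardness thus also holds for model-based guaranteed cost output feedback in the form (6). Hiding $w^-$ is essential to the construction. For state feedback $u=K_0\chi$, a Schur complement turns (6) into an LMI in $(P,K_0P,\alpha)$.

## V. EXAMPLE

One cell already defeats a descent search. Take $\nu=1$, $a=10$, $b=1/10$ and weight $1$. This plant has four outputs, two controls and scalar $z$. As $\rho\to\infty$, its curve converges uniformly on compact intervals to

$$J_\infty(\alpha)=\max\Big\{0,\ 1-100.01\alpha,\ \frac{\alpha}{1+\alpha}-\frac{\alpha}{100}\Big\}.$$

This function has a local minimum of about $0.0097$ near $\alpha=0.0099$. It rises to $0.81$ at $\alpha=9$ and vanishes for $\alpha\ge99$. At $\mu=0.7$,

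$$\{\alpha:J_\infty(\alpha)<\mu^2\}=(51/10001,\ 1)\cup(49,\infty).$$

The two intervals correspond to different designs. For small $\alpha$, the controller mainly applies the strong input $u_1$ to the uncertain measurement $y_1$. For large $\alpha$, it waits for $y_2$ and applies the weak input $u_2$. Because $J_\rho\ge J_\infty$ and $J_\rho(99)\to0$, a search that stays in the first interval loses a factor that grows without bound with $\rho$.

## VI. CONCLUSIONS

The $H_2$ conditions of [1] are exact for a common Lyapunov matrix, but their one scalar parameter makes them NP-hard to decide. Up to uniform approximation, the only restrictions on the curve are that $J(\alpha)/\alpha$ be nonnegative, nonincreasing and convex. These restrictions suffice for a global search on a given range with $O(\varepsilon^{-1/2})$ LMI problems.

The hard instances have growing signal dimensions and exponentially small relative gaps. We make no hardness claim for fixed signal dimensions, for the dissipativity conditions of [1], or for synthesis without a common Lyapunov matrix.

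## APPENDIX: PROOF OF LEMMA III.1

### A. The data

The recorded regressors include the following.

- At a pulse, only the pulsed entry of $u$ or $w$ is nonzero.
- One step later, the pulse appears in $u^-$ or $w^-$, together with its direct feedthrough in $y^-$.
- Two steps after the pulse in $w_i'$, the only nonzero entry is $y_i^-=\rho$.

These vectors span the whole regressor space, so $\Gamma\succ0$. The matrix $B_{d0}$ has full column rank because $\nu>0$ and the supports within each $G_j$ are disjoint. Hence the instance is elementary.

The number $|\phi|^2_{\Gamma^{-1}}$ is the least value of $\sum_t\gamma_t^2$ over representations $\phi=\sum_t\gamma_t\phi(t)$. Each entry of $u$ and of $u^-$ equals $1$ in exactly two recorded regressors and vanishes in the others, and these pairs are disjoint. This gives the lower bound in

$$0\le|\phi|^2_{\Gamma^{-1}}-\frac{|u|^2+|u^-|^2}{2}\le\frac{|w|^2+|w^-|^2}{\rho^4}+\frac{|y^--B_{u0}u^--B_{w0}w^-|^2}{\rho^2}.\tag{17}$$

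The upper bound follows by representing $\phi$ with the listed regressors, using equal coefficients within each pair.

### B. The lower bound

Let a controller of any order and $P\succ0$ satisfy (7). Start from $\xi(0)=0$, so that $u(0)=0$. Summing (7) and using (17) gives

$$V(\xi(T))\le\sum_{t=0}^{T-1}\Big(|w(t)|^2+\frac{|e(t)|^2}{\alpha}\Big)-\sum_{t=0}^{T-2}\frac{|u(t)|^2}{\alpha}.\tag{18}$$

We treat one block at a time. Let $\Omega$ be the principal submatrix of $P$ belonging to its part of $\hat z$. All samples of $w$ and $e$ that are not specified below are zero.

*Cell.* Apply $w(0)=1$ and $e(0)=e_0$ in the cell, and take $T=4$. By (3) and (18),

$$\frac{\big(1+au_1(1)+bu_2(2)\big)^2}{\Omega}+\frac{u_1(1)^2+u_2(2)^2}{\alpha}\le1+\frac{e_0^2}{\alpha}.$$

By Cauchy–Schwarz, the left side is at least $1/(\Omega+(a^2+b^2)\alpha)$. The choice $e_0=0$ gives $\Omega\ge1-(a^2+b^2)\alpha$.

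The choice $e_0=-1/\nu$ makes $y(0)=0$, and hence $u(1)=0$. The left side is then at least $1/(\Omega+b^2\alpha)$, which gives $\Omega\ge\nu^2\alpha/(1+\nu^2\alpha)-b^2\alpha$. Thus $\Omega\ge h_{\nu,a,b}(\alpha)$.

*Line.* Let $g$ be a column of $G_j$, let $e_j(0)$ be the unit vector that selects it, and take $T=L-j+2$. For $1\le t\le T-2$, choose $e(t)=-u(t)$ in all channels of the line. This is possible because $u(t)$ depends only on $\xi(t)$. The vector $g$ then travels down the line unchanged, and $x_{L+1}(T-1)=g$. By (3) and (18),

$$\alpha\,g^\top\Omega^{-1}g\le1.$$

Starting instead with $w(0)=1$ and taking $T=L+2$ gives $(\Omega^{-1})_{11}\le1$.

Averaging over the sign changes of $g$ removes the off-diagonal terms. Hence $\zeta_i=1/(\Omega^{-1})_{ii}$ is admissible in (9). Since $\Omega_{ii}\ge\zeta_i$, we obtain $\sum_ic_i\Omega_{ii}\ge f(\alpha)$.

Adding the weighted bounds of all blocks gives $\mathrm{tr}(\tilde CP\tilde C^\top)\ge J_\infty(\alpha)$, which proves *i)*.

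### C. The upper bound

We first construct a static controller for the limiting problem. In that problem the term $\rho^{-1}w'$ is absent, and $|\phi|^2_{\Gamma^{-1}}$ is replaced by $(|u|^2+|u^-|^2)/2$.

*Line.* Put $D=\mathrm{diag}(1/\zeta_i)$, $u_j=-\alpha G_j^\top Dx_{j-1}^-$ and $v_j=u_j+e_j$. Expansion gives

$$|x_j|_D^2-|x_{j-1}^-|_D^2=\frac{|e_j|^2-|u_j|^2}{\alpha}-v_j^\top\big(\alpha^{-1}I-G_j^\top DG_j\big)v_j.$$

The last matrix is diagonal because the supports are disjoint. It is positive definite because (9) holds strictly. Also $|x_0|_D^2=w^2/\zeta_1$ with $\zeta_1>1$. We use the storage function $\sum_{j=0}^{L+1}|x_j^-|_D^2$.

*Cell.* Put $\zeta'=\zeta+b^2\alpha$. We may assume $\zeta'\ne1$, by moving $\zeta$ halfway towards $h(\alpha)$ if necessary. The control $u_2=-b\alpha y_2^-/\zeta'$ gives

$$y_3^2/\zeta+u_2^2/\alpha=(y_2^-)^2/\zeta'.$$

We seek $u_1=-\kappa y_1^-$ such that, for $(w,e)\ne0$,

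$$S(w,e):=\frac{\big(w-a\kappa(w+\nu e)\big)^2}{\zeta'}+\frac{\kappa^2(w+\nu e)^2}{\alpha}<w^2+\frac{e^2}{\alpha}.\tag{19}$$

If $\zeta'>1$, take $\kappa=0$. Otherwise put $\vartheta=1-\zeta'>0$ and $H=1+\nu^2\alpha$. The inequality $\zeta>h(\alpha)$ gives $\vartheta<a^2\alpha$ and $\vartheta H<1$. Take $\kappa=\vartheta/a$ and

$$T_0=\begin{pmatrix}1-\vartheta&-\vartheta\nu\\-\kappa&-\kappa\nu\end{pmatrix}.$$

Then

$$\mathrm{diag}(\zeta',\alpha)-T_0\,\mathrm{diag}(1,\alpha)\,T_0^\top=\vartheta(1-\vartheta H)\begin{pmatrix}1&1/a\\1/a&1/a^2\end{pmatrix}+\mathrm{diag}\Big(0,\alpha-\frac{\vartheta}{a^2}\Big)\succ0,$$

and (2) yields (19). We use the storage function

$$S\Big(w^-,\frac{y_1^--w^-}{\nu}\Big)+\frac{(y_2^-)^2}{\zeta'}+\frac{(y_3^-)^2+(y_4^-)^2}{\zeta}.$$

Its increment is $S(w,e)-(u_1^2+u_2^2)/\alpha-(y_4^-)^2/\zeta$. In a cell, put $v=e$.

*Assembly.* Let $V_0(\chi)$ be the sum of all these storage functions and $|u^-|^2/(2\alpha)$. Then $V_0\ge\sum_i\hat z_i^2/\zeta_i$, and for some $\epsilon_0>0$,

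$$V_0(\chi^+)-V_0(\chi)\le|w|^2+\frac1\alpha\Big(|e|^2-\frac{|u|^2+|u^-|^2}{2}\Big)-\epsilon_0\big(|w|^2+|v|^2\big).$$

With $(w,v)$ as the input, the closed-loop state matrix $\mathcal A$ is nilpotent, since every signal depends only on earlier stages of its block. Hence $V_1(\chi)=\sum_{j\ge0}|\mathcal A^j\chi|^2$ satisfies

$$V_1(\chi^+)-V_1(\chi)\le-\tfrac12|\chi|^2+M\big(|w|^2+|v|^2\big)$$

for some $M>0$. The form $V=V_0+\epsilon_0V_1/(2M)$ is positive definite. It satisfies the limiting version of (7) strictly, because $(\chi,w,e)\mapsto(\chi,w,v)$ is invertible. By (3), the submatrix of $P$ belonging to $\hat z$ is at most $\mathrm{diag}(\zeta_i)$. The cost is therefore at most $\sum_ic_i\zeta_i$.

Restoring finite $\rho$ changes the matrix of (7) by at most $M'/\rho$ in norm, by (17), where $M'$ does not depend on $\rho$. The same controller and the same $V$ thus work for all large $\rho$. To obtain order $\tilde n$, append states with $x_c^+=0$ and add $|x_c|^2$ to $V$.

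For rational blocks, $\alpha$ and $\zeta$, the gains, $V_0$, $V_1$ and valid constants $\epsilon_0,M,M'$ are computable in polynomial time. A rational positive definite matrix of bit size $B$ has least eigenvalue at least $2^{-\mathrm{poly}(B)}$. Applying this to the limiting strict inequality gives the bound on $\rho_0$, and proves *ii)*.

Finally, multiplying an admissible vector in (9) by any factor above $1$ makes its constraints strict. Together with *i)* and *ii)*, this gives pointwise convergence. ∎
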